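\documentclass{scrartcl}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Rotation invariants of planar curves,\\ one letter at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of Diehl's classification of the rotation invariant linear
  combinations of \textit{iterated integrals} of a planar curve.
  The invariants and their completeness both come from one identity, obtained by
  splitting off the last integration.
  Beyond the definitions, the proof uses only the fundamental theorem of calculus.
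  The fact that signatures span the tensor algebra level by level, on which earlier
  proofs rest, becomes a corollary.
\end{abstract}

\section{Introduction}

A pen stroke or the outline of an object is a curve in the plane, and it is often recorded
without a preferred choice of axes. One then wants to describe it by numbers that
do not change when the curve is turned.

For \textit{images}, such numbers can be built from complex moments, which a rotation
multiplies by a phase \cite{AP,Flusser}.
For \textit{curves}, Diehl \cite{Diehl} carried this idea over to Chen's iterated integrals
\cite{Chen}. He showed that an iterated integral of a complex curve $X$ is invariant
if it contains $dX$ and $d\overline X$ equally often, and that these integrals span all
invariant linear combinations of iterated integrals.

The second statement, completeness, is the substantial one.
Its proof in \cite{Diehl} has three lemmas: a reduction to homogeneous elements by dilation,
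the invertibility of a $2^n\times 2^n$ change of basis, and a \textit{spanning lemma},
which says that signatures span every level of the tensor algebra.
The simplest treatment known to us is that of Diehl and Reizenstein \cite{DR}.
They use the same spanning lemma to turn invariance into a fixed point equation for tensors,
which is then solved algebraically.
Following Cass and Friz \cite{CF}, both papers prove that lemma by writing the signature of
an $n$-step staircase as a product of $n$ noncommutative exponentials,
differentiating in all $n$ step lengths, and using that the span is closed.

We argue directly on curves.
The point is to classify, together with the invariants, all expressions that are
multiplied by $u^m$ when the curve is multiplied by a unit complex number $u$.
This stronger statement is suited to induction, because removing the last integration
merely changes $m$ by one.

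The ingredients are old. The complex letters are those of \cite{Diehl}, and sorting by
$m$ is the usual weight decomposition for the circle group.
Removing a letter by differentiation and inducting is a standard way to prove linear independence
of iterated integrals; see \cite[Theorem 1 and Proposition 2]{DDMS},
where an induction on the degree is credited to Wechsung.
Differentiation along a prolongation of the path belongs to the functional calculus of Fliess
\cite{Fliess}; see also \cite{DT}.
Our contribution is to run this induction on the transformation law itself,
so that it produces the classification with no separate independence statement.
We have not seen the theorem proved in this way.

Section \ref{sec:signature} fixes notation, Section \ref{sec:main} states the results,
and Section \ref{sec:explicit} spells them out in low order.
The whole proof is in Section \ref{sec:appendix}.

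Let us record what is saved. We need neither Chen's concatenation relation nor the
exponential formula for a segment; in fact the proof computes the signature of no curve.
One first derivative in time replaces the $n$-parameter staircases, their mixed derivatives
and the closure argument.
There is no reduction to homogeneous elements and no group action on tensors,
and we never need to know that the complex words are linearly independent.

\section{The signature of a curve}
\label{sec:signature}

We identify $\R^2$ with $\C$. A \textit{curve} is a continuous map
$X = X^1 + iX^2 : [0,T] \to \C$ of bounded variation, for some $T>0$.\footnote{It makes
no difference whether $T$ is fixed or free, since a linear change of time
preserves iterated integrals.}
Its rotations are the curves $uX$ with $|u|=1$, and $\overline X$ is its complex conjugate.

Let $T(\R^2) \subset T(\C^2)$ be the real and the complex polynomials in two
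non-commuting variables $x_1,x_2$. The \textit{order} of a polynomial is its degree,
and the zero polynomial has order $-1$.
The \textbf{signature} $S(X)_{0,t}$ is the collection of iterated integrals of $X$ over $[0,t]$.
We abbreviate its pairing with $\phi \in T(\C^2)$ as
\[
  \phi_t(X) := \langle S(X)_{0,t}, \phi \rangle .
\]
By definition this is $\C$-linear in $\phi$, equals $1$ for $\phi=1$, and satisfies
\begin{equation}
  \label{eq:def}
  (\phi x_j)_t(X) = \int_0^t \phi_r(X)\, dX^j_r, \qquad j=1,2.
\end{equation}
The integrals are Riemann--Stieltjes integrals. Thus $\phi_t(X)$ is continuous in $t$
and depends only on $X|_{[0,t]}$.

Put
\[
  z_1 := x_1 + i x_2, \qquad z_2 := x_1 - i x_2 .
\]
By \eqref{eq:def}, appending $z_1$ integrates against $dX$, and appending $z_2$ integrates
against $d\overline X$.
A \textit{word} is a product $z_{i_1} \cdots z_{i_n}$ with $n \ge 0$, and its \textit{excess} is
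\[
  \#\{k : i_k = 1\} - \#\{k : i_k = 2\}.
\]
The empty word is the constant $1$ and has excess zero.

\section{Main results}
\label{sec:main}

\begin{definition}
  An element $\phi \in T(\C^2)$ is \textit{rotation invariant} if $\phi_T(uX) = \phi_T(X)$
  for all curves $X:[0,T]\to\C$ and all $|u|=1$.
  It has \textit{weight} $m \in \Z$ if, for every curve $X$ and every $t \in [0,T]$,
  \[
    u^{-m} \phi_t(uX) \quad \text{does not depend on } u, \qquad |u|=1 .
  \]
\end{definition}

Rotation invariance is the same as weight zero, since $X|_{[0,t]}$ is itself a curve for $t>0$,
while $\phi_0(X)$ is just the constant term of $\phi$.
The elements of weight $m$ form a vector space; in particular $0$ has every weight.

\begin{theorem}
  \label{thm:weights}
  An element of $T(\C^2)$ has weight $m$ if and only if it is a linear combination of words
  of excess $m$.
\end{theorem}

The proof is in the appendix.
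The case $m=0$ is the following statement, which contains both main results
of \cite{Diehl} (Theorems 2 and 3 there).

\begin{theorem}[Diehl]
  \label{thm:diehl}
  Every word with equally many letters $z_1$ and $z_2$ is rotation invariant.
  Every rotation invariant element of $T(\C^2)$, and so of $T(\R^2)$,
  is a finite complex linear combination of such words.
\end{theorem}

\begin{remark}
  The spanning lemma follows as well.
  If $\phi$ pairs to zero with every signature, then it has weight $0$ and also weight $1$.
  So it is a combination of words of even length and also of words of odd length,
  whence $\phi=0$.
  Thus no nonzero linear form on a level of the tensor algebra vanishes on all signatures.
\end{remark}

\section{Explicit construction up to order four}
\label{sec:explicit}

This section is only an illustration.
As the signature is real, Theorem \ref{thm:diehl} shows that the real invariants are spanned
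by the real and imaginary parts of the words of excess zero.
Conjugation exchanges $z_1$ and $z_2$, so among nonempty words we need only those
that begin with $z_1$.
Write $z_1z_2 = P + iQ$ and $z_1z_1 = U + iV$, that is,
\[
  P = x_1x_1 + x_2x_2, \quad Q = x_2x_1 - x_1x_2, \quad
  U = x_1x_1 - x_2x_2, \quad V = x_1x_2 + x_2x_1 .
\]
On level two the invariants are spanned by $P$ and $Q$. Up to constant factors these give
the squared distance between the endpoints and the signed area.
On level four we have
\begin{align*}
  z_1z_2z_1z_2 &= PP - QQ + i\,(QP + PQ), \\
  z_1z_2z_2z_1 &= PP + QQ + i\,(QP - PQ), \\
  z_1z_1z_2z_2 &= UU + VV + i\,(VU - UV),
\end{align*}
so the invariants are spanned by $PP$, $PQ$, $QP$, $QQ$, $UU+VV$ and $VU-UV$.

\section{Appendix}
\label{sec:appendix}

Group the monomials of $\phi \in T(\C^2)$ by their last variable, and replace that variable
using $x_1 = (z_1+z_2)/2$ and $x_2 = (z_1-z_2)/(2i)$. This gives
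\begin{equation}
  \label{eq:split}
  \phi = a + \alpha z_1 + \beta z_2, \qquad a \in \C, \quad \alpha,\beta \in T(\C^2),
\end{equation}
where $\alpha$ and $\beta$ have lower order than $\phi$ unless $\phi=0$.
Lemma \ref{lem:step} below says that $\phi$ has weight $m$ exactly when $a,\alpha,\beta$
have weights $m,\,m-1,\,m+1$.

\begin{proof}[Proof of Theorem \ref{thm:weights}]
  The empty word has weight zero. By Lemma \ref{lem:step}, appending $z_1$ raises the weight
  by one and appending $z_2$ lowers it by one.
  Hence words of excess $m$, and their linear combinations, have weight $m$.

  For the converse we induct on the order, for all $m$ at once, starting from the trivial
  case $\phi=0$. Let $\phi \ne 0$ have weight $m$ and write it as in \eqref{eq:split}.
  By Lemma \ref{lem:step} and the induction hypothesis, $\alpha$ and $\beta$ are combinations
  of words of excess $m-1$ and $m+1$ respectively.
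  So $\alpha z_1 + \beta z_2$ is a combination of words of excess $m$.
  The same holds for $a$: since $u^{-m}a$ does not depend on $u$, either $a=0$ or $m=0$.
\end{proof}

\begin{lemma}
  \label{lem:step}
  Let $a \in \C$ and $\alpha,\beta \in T(\C^2)$.
  Then $\phi = a + \alpha z_1 + \beta z_2$ has weight $m$ if and only if
  $a$, $\alpha$, $\beta$ have weights $m$, $m-1$, $m+1$ respectively.
\end{lemma}

\begin{proof}
  Apply \eqref{eq:def} to the curve $uX$. Since $\overline u = u^{-1}$, we get
  \begin{equation}
    \label{eq:key}
    u^{-m} \phi_t(uX)
    = u^{-m} a
    + \int_0^t \underbrace{u^{-(m-1)} \alpha_r(uX)}_{=:\,A_r(u)} \, dX_r
    + \int_0^t \underbrace{u^{-(m+1)} \beta_r(uX)}_{=:\,B_r(u)} \, d\overline X_r .
  \end{equation}
  If $a,\alpha,\beta$ have the stated weights, nothing on the right depends on $u$,
  so $\phi$ has weight $m$.

  Conversely, let $\phi$ have weight $m$. Taking $t=0$ shows that $a$ has weight $m$.
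  Now fix a curve $X$, a time $t$ and $v \in \C$.
  Keep $X$ on $[0,t]$ and continue it from there with constant velocity $v$,
  that is, set $X_{t+h} := X_t + hv$ for $0 \le h \le 1$.
  This does not change $A_t(u)$ or $B_t(u)$.
  For the new curve, the left side of \eqref{eq:key} is independent of $u$ at all times,
  and hence so is its right derivative at time $t$.
  The integrands are continuous, so by the fundamental theorem of calculus this derivative is
  \[
    A_t(u)\, v + B_t(u)\, \overline v .
  \]
  The choices $v=1$ and $v=i$ show that $A_t + B_t$ and $A_t - B_t$ do not depend on $u$.
  Therefore neither $A_t$ nor $B_t$ does.
  As $X$ and $t$ were arbitrary, $\alpha$ has weight $m-1$ and $\beta$ has weight $m+1$.
\end{proof}

\end{document}
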